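# Sheaf Collaboration Can Need Exponentially Many Clients to Generalize to New Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSheafHN personalizes federated models by running sheaf diffusion on a nearest-neighbor graph of client embeddings and passing the result to a hypernetwork. Its generalization theorem covers the training clients, and its experiments suggest that the guarantee extends to new clients. We determine the worst-case cost of that extension, up to the constant in an exponent. We consider i.i.d. clients with fixed embeddings in $\mathbb R^d$, the symmetrized cosine $K$-nearest-neighbor graph with fixed $K\ge2$, $T$ ReLU layers with bounded weights and orthogonal restriction maps, bounded attention logits, and $p$ trainable parameters. For large even $d$, $3\le T\le d$ and small $\xi$, the number of clients needed to bring the training loss uniformly within $\xi$ of the new-client loss is $2^{\Theta(dT)}p/\xi^2$, up to the logarithm of a Lipschitz constant. The lower bound holds even with unlimited local data. If the restriction maps are replaced by identities, the mean squared gap of each fixed network is at most $2^{O(T)}/N$ with $N$ clients, in every dimension.

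## 1 Introduction

Personalized federated learning (PFL) gives each client its own model. One approach trains a hypernetwork that turns a client description into model parameters [17]. Liang et al. [13] add *sheaf collaboration* to this approach. Their method, FedSheafHN, joins clients with similar graph-level embeddings and refines the embeddings by neural sheaf diffusion [2] before the hypernetwork reads them.

Theorem 2 of [13] bounds the local sample size needed by the $N$ training clients. The number of shared parameters enters divided by $N$, and Lipschitz constants enter through a logarithm. The same paper reports that the frozen server model also serves new clients well, but gives no theorem for them.

When descriptions are processed separately, as in PeFLL [16], client losses are independent. A covering argument then shows that about $p/\xi^2$ clients suffice for $p$ parameters and accuracy $\xi$. Under sheaf collaboration, **a new client changes the graph from which its own model is computed**. This raises two questions.

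**Q1. Does a parameter-counting guarantee extend to new clients?**

**Q2. If it does not, are the learned restriction maps responsible?**

For Q1, we construct a federation in which exponentially many clients share one random sign. Training fits this sign, and the arrival of one more client scrambles it. For Q2, we show that graph convolution on the same graph cannot behave in this way. Under the assumptions of Section 3.1, our contributions are as follows.

- We prove that $2^{\Omega(dT)}p/\xi^2$ clients are necessary in the worst case, for $K\ge2$, large even $d$, $3\le T\le d$ and small $\xi$. The network has bounded weights, and its restriction maps are plane rotations.
- We prove that $2^{O(dT)}p\log(2L)/\xi^2$ clients suffice, where $L$ is the Lipschitz constant in the parameters.
- We show that identity restriction maps remove the dependence on $d$ for each fixed network. This gives an exponential separation between sheaf diffusion and graph convolution.

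*Notations.* The positive constants $c,C$ depend only on $K$ and the norm bound $R$, and may change between occurrences. We write $u\sim v$ for adjacency, $D_v$ for the degree of $v$, and $\sigma$ for the entrywise ReLU. The map $\mathrm{clip}_R$ truncates to $[-R,R]$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

## 2 Related work

### 2.1 Federated Learning

**New clients.** Baxter [1] studied generalization to tasks drawn from a common environment. In federated learning, the difference between training and new clients is called the participation gap [22]. Scott et al. [16] and Zakerinia et al. [23] prove PAC-Bayesian bounds for hypernetworks that generate each model from one client's data. These bounds do not cover a server that builds a graph from the sampled clients.

### 2.2 Learning on Graphs

**Generalization.** Sheaf networks were introduced in [10] and given learned restriction maps in [2]. Fiorini et al. [9] evaluate them empirically on inductive tasks. Chen et al. [6] prove upper bounds for graph networks on a fixed graph, with a factor that grows with the receptive field. Keriven and Viegas [11] treat inductive learning on latent-position graphs. Yehudai et al. [21] show that generalization can fail when local patterns differ between the training and test distributions. In our example all clients have the same distribution, and only one vertex is added.

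**Nearest-neighbor graphs.** Our training loss is a leave-one-out statistic. For the nearest-neighbor classifier, the mean squared error of this statistic has a dimension-free bound [15, 7]. The exponential inequalities of [7, 5] involve Stone's cone constant [18], which is exponential in $d$. For sheaf diffusion, we show that such a factor is needed even in the mean square, and that it compounds with depth.

The construction draws on three known phenomena. High-dimensional neighbor graphs have hubs [14]. For $K\ge2$, their components can be exponentially large in their diameter [8]. Randomly shifted circle maps of large amplitude separate nearby points [12]. We prove the versions that we need.

## 3 Methodology

### 3.1 The Framework

A client is a pair $z=(\mathbf x,\ell)$. The embedding $\mathbf x\in\mathbb R^d\setminus\{0\}$ is held fixed. The number $\ell(\boldsymbol\omega)\in[0,1]$ is the loss that the client reaches from the backbone $\boldsymbol\omega$, including any local adaptation.

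**Collaboration graph.** Each client *lists* the $K$ other clients with the largest cosine similarity to it. Two clients are adjacent if either lists the other.

**Sheaf diffusion.** Each feature vector is arranged as a matrix whose columns lie in the stalk. Following Eqs. (7)–(8) of [13], each of $T$ layers applies

$$
\mathbf x_v\leftarrow \mathbf x_v-\sigma\Big(W_1\mathbf x_vW_2-\sum_{u\sim v}\frac{F_{vu}^{\top}F_{uv}\,W_1\mathbf x_uW_2}{\sqrt{D_uD_v}}\Big).\tag{1}
$$

The restriction map $F_{vu}=\Phi(\mathbf x_v,\mathbf x_u)$ is an orthogonal matrix. Each layer has its own $W_1,W_2,\Phi$.

**Hypernetwork.** Client $v$ receives the backbone $H(\mathbf a_v)$, where

$$
\mathbf a_v=\frac{\sum_u e_{vu}\,\mathbf x_uA^V}{\sum_u e_{vu}},\qquad e_{vu}=\exp\big(\mathrm{clip}_R\langle \mathbf x_vA^Q,\mathbf x_uA^K\rangle\big).\tag{2}
$$

The sums run over all clients. This is the attention layer of [13] with clipped logits. Only our upper bounds use the clipping.

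**Losses.** The weights of any component may depend on a trainable parameter $\theta\in[-1,1]^p$. Let $f_\theta(z,S)$ be the loss of $z$ when the server processes $S\cup\{z\}$. For i.i.d. clients $S=\{Z_1,\dots,Z_N\}$ with $N>K$, and an independent new client $Z$, put

$$
\hat{\mathcal L}(\theta)=\frac1N\sum_{i=1}^N f_\theta(Z_i,S\setminus Z_i),\qquad \mathcal L(\theta)=\mathbb E\,[f_\theta(Z,S)\mid S].
$$

Thus $\hat{\mathcal L}$ is the server's training objective, and $\mathcal L$ is the loss of a client who joins afterwards.

An *instance* is a client distribution together with a parametrized network. It is *admissible* if the following conditions hold.

- **(A1)** Almost surely $\|\mathbf x\|\le R$, and there are no ties in similarity.
- **(A2)** For every $\theta$, the matrices $W_1,W_2,A^Q,A^K,A^V$ have operator norm at most $R$. The maps $\Phi$ and $\ell\circ H$ are $R$-Lipschitz.
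- **(A3)** The map $\theta\mapsto f_\theta(z,S)$ is $L$-Lipschitz in the supremum norm, where $L\ge1$.

### 3.2 The Hard Federation

The normalized sheaf Laplacian has norm at most $2$, but it depends on the features. Suppose that a hub with $m$ low-degree neighbors rotates their messages by an angle $y$ stored in its own features. It then receives about $\sqrt m\sin y$. So one layer with bounded weights can amplify a perturbation by about $\sqrt m$, and $m$ can be $2^{\Omega(d)}$.

We arrange the clients in clusters of size $n=2^{\Omega(dT)}$, most of whose members are within $O(T)$ hops of each other. In a constant fraction of the clusters, a single hub collects a weighted sum of the embeddings' norms, scrambles it, and broadcasts the resulting sign. The training loss averages only $N/n$ such signs. Hence $p$ parameters can lower it by about $\sqrt{np/N}$. A new client perturbs the sum in its own cluster and loses most of this advantage.

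### 3.3 Theoretical Results

**Lower bound.** The construction is in Appendix A and its analysis is in Appendix B.

**Theorem 1.** *For every $K\ge2$ there are $c,C>0$, depending only on $K$, with the following property. Let $R\ge C$, let $d\ge C$ be even, and let $3\le T\le d$. There is an integer $n\ge2^{cdT}$ such that, for every $p\ge1$ and every even $k\ge C$, some admissible instance with $L=1$ and $N=kpn$ clients satisfies*

$$
\mathbb E\Big[\min_\theta\mathcal L(\theta)-\min_\theta\hat{\mathcal L}(\theta)\Big]\ \ge\ c\sqrt{\frac{np}{N}}.
$$

*Only the last linear layer of the hypernetwork is trained. Each restriction map is a plane rotation whose angle is computed by a ReLU network of constant size. The bound also holds without clipping in (2).*

So no choice of $\theta$ gives new clients the optimal training loss, in expectation. The smallest allowed $k$ gives a constant gap with at least $2^{cdT}p$ training clients.

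**Upper bound.** The next two theorems are proved in Appendix C.

**Theorem 2.** *For all $d,T,p\ge1$, every admissible instance satisfies*

$$
\mathbb E\sup_\theta\big|\mathcal L(\theta)-\hat{\mathcal L}(\theta)\big|\le 2^{CdT}\sqrt{\frac{p\log(2L)}{N}}.
$$

Let $N^*(\xi)$ be the least $N_0$ such that the left side is at most $\xi$ for all $N\ge N_0$ and all admissible instances with the given $K,R,d,T,p,L$. In Theorem 1, take the largest even $k$ with $c/\sqrt k>\xi$. Together with Theorem 2, this gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, for $0<\xi\le c$,*

$$
c\,2^{cdT}\frac{p}{\xi^2}\ \le\ N^*(\xi)\ \le\ 2^{CdT}\frac{p\log(2L)}{\xi^2}.
$$

**Identity restriction maps.** With $F_{vu}=I$, layer (1) is a residual graph convolution.

**Theorem 3.** *Suppose that all restriction maps of an admissible instance are identities. Then, in every dimension and for each fixed $\theta$,*

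$$
\mathbb E\big(\mathcal L(\theta)-\hat{\mathcal L}(\theta)\big)^2\le C^T/N.
$$

In the instance of Theorem 1 with $p=1$, the gap is linear in $\theta$. Its mean square at the fixed value $\theta=1$ is therefore at least $c\,2^{cdT}/N$. This answers Q2.

## 4 Further Discussions

**What cannot be improved.** Theorem 1 does not contradict Theorem 2 of [13], which concerns the training clients. It rules out a new-client version that is polynomial in the number of weights and in the logarithms of Lipschitz constants. Our network has $O(Td^2+p)$ weights, counting the frozen ones. On any fixed collaboration graph, its diffusion is $2^{O(dT)}$-Lipschitz by Lemma 1. More local data cannot help, because the example gives the server every loss exactly.

**Scope.** The result is a worst-case statement about the generalization gap, and not a lower bound on excess risk. The hard instance depends on $N$. Its sheaf weights are designed, and we do not claim that training would find them. The constants are too large to give a numerical prediction for the experiments in [13]. We do not model the periodic refresh of embeddings. The cases $K=1$ and $T\le2$ of the lower bound are not settled here.

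## 5 Conclusion

In the regime of Corollary 1, sheaf collaboration can multiply the number of clients needed for generalization by $2^{\Theta(dT)}$, and no more. Bounded weights and orthogonal restriction maps do not prevent this. A better guarantee must restrict the client distribution, the hubs of the graph, or the way restriction maps respond to features.

## A Appendix - Construction of the Federation

### A.1 Preliminaries

Put $D=(K+1)(1+5^d)$.

**Lemma 1.** *Under (A1)–(A2), the $K$- and $(K+1)$-nearest-neighbor graphs have maximum degree at most $D$. After $t$ layers, $\|\mathbf x_v\|\le R(1+2R^2)^t\sqrt{D_v}$.*

*Proof.* The first claim is Stone's argument [18]. Normalize the embeddings, so that the cosine order is the Euclidean order. Cover $\mathbb R^d$ by $5^d$ cones at $v$ of angular diameter at most $60^\circ$. Among the clients of one cone that list $v$, the farthest is closer to all the others than to $v$. So there are at most $K+1$ of them.

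The second claim follows by induction from (1), since $\sum_{u\sim v}\sqrt{D_u}/\sqrt{D_uD_v}=\sqrt{D_v}$. ∎

In Appendices A and B, $K$ is fixed and $d$ is large. The symbol $o(1)$ refers to $d\to\infty$, uniformly in $T\le d$, $p$ and $k$. Set

$$
\lambda=10^{-4}K^{-3/2},\qquad \mu=(\lambda^2/128)^2,\qquad b=\lfloor e^{d/3000}\rfloor,\qquad h=\lfloor T/T_0\rfloor.
$$

The constant $T_0$ is chosen in Appendix B.3. We assume $k\ge1/\mu$.

### A.2 Locations

Let $d'=\lfloor d/8\rfloor$. There is a set $U$ of $b^3$ unit vectors in $\mathbb R^{d'}$ with first coordinate $1/10$ and pairwise inner products at most $1/4$. To obtain it, fill the other coordinates with scaled random signs. Two sign vectors have correlation above $1/5$ with probability at most $e^{-(d'-1)/50}$, so a union bound applies.

Fix distinct $\mathbf u_1,\dots,\mathbf u_b\in U$ and disjoint subsets $U_1,\dots,U_b\subset U$ of size $b$. Take four orthogonal copies $E_*,E_0,E_1,E_2$ of $\mathbb R^{d'}$. Write $\mathbf u^{(j)}$ for the copy of $\mathbf u$ in $E_{j\bmod 3}$, and put $\rho_j=100^{-j}$. There are three kinds of *locations*.

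- **Sites** form a complete $b$-ary tree of depth $h$ in $E_*$. The top site is $0$. The $i$-th child of a site $\mathbf o$ of depth $j-1$ is $\mathbf o'=\mathbf o+\rho_j\mathbf u_i/2$. Sites of depth $h$ are *bottom sites*.
- **Bridge points** come in pairs of *partners*. The tree edge from $\mathbf o$ to $\mathbf o'$ has the $b$ pairs $\mathbf o+\rho_j\mathbf u^{(j)}$, $\mathbf o'+\rho_j\mathbf u^{(j)}$ with $\mathbf u\in U_i$.
- **Tips** are the points $\mathbf o+\rho_{h+1}\mathbf u^{(h+1)}$, where $\mathbf o$ is a bottom site and $\mathbf u\in U$.

A bridge point or tip $\mathbf o+\rho_j\mathbf u^{(j)}$ is a *satellite* of $\mathbf o$ of level $j$.

**Lemma 2.** *A satellite of level $j$ is at distance $\rho_j/2$ from its partner, if it has one, and at distance $\rho_j$ from its site. Every other location is farther away.*

*Proof.* Suppose that the paths from the top to two sites first differ at step $i$, possibly because one path has ended. Then the sites are at distance at least $\rho_i/2-\sum_{l>i}\rho_l\ge\rho_i/4$.

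Other sites are farther than $\rho_j$ from the satellite by orthogonality. Consider another satellite, of level $j'$, that is not its partner.

- If $j'\not\equiv j\pmod 3$, the squared distance is at least $\rho_j^2+\rho_{j'}^2$.
- If $j'\le j-3$, the distance is at least $\rho_{j'}-\rho_j>\rho_j$.
- If $j'=j$ and the vectors $\mathbf u$ differ, the squared distance is at least $3\rho_j^2/2$.
- If $j'=j$ and the vectors agree, the paths to the two sites differ by step $j-1$. The distance is at least $\rho_{j-1}/4>\rho_j$.
- If $j'\ge j+3$, the paths differ by step $j+1$. The squared distance is at least $\rho_{j+1}^2/16+\rho_j^2-2\rho_j\rho_{j+3}>\rho_j^2$. ∎

### A.3 The Client Distribution

There are $kp$ equally likely clusters, indexed by $\nu$ modulo $kp$. Each has its own copy of the locations, with one distinguished bottom site. A client has a location, a *scale* $r$ and a *height* $t$. Given its type and location, $r$ and $t$ are independent.

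| Type | Expected number in one cluster | $r$ | $t$ |
|---|---|---|---|
| ordinary | $b$ per site, $1$ per bridge point, $1/b$ per tip | uniform on $[1,2]$ | uniform on $[0,1]$ |
| relay | $\lambda$ per undistinguished bottom site | $3$ | uniform on $[1,2]$ |
| leader | $\mu$ at the distinguished site | $4$ | uniform on $[1,2]$ |

Add less than one unit of ordinary mass at the top site, so that the total $n$ is an integer. Dividing all expected numbers by $N=kpn$ defines the distribution. We have

$$
b^{h+2}\le n=(1+o(1))\,b^{h+2},\qquad\text{so}\qquad n\ge2^{cdT}.
$$

The *position* of a client is its location plus $\eta t\mathbf e$, where $\mathbf e$ is the sum of the first basis vectors of $E_0,E_1,E_2$. Its embedding is

$$
\mathbf x=r\,(\boldsymbol\zeta_\nu,\ \eta'\cdot\text{position},\ 0).
$$

Stalks have dimension two, and we read columns as complex numbers. The block $\boldsymbol\zeta_\nu$ has eight columns. The first two are $1$ and $e^{2\pi\mathrm i\nu/(kp)}$. The other six form three pairs. The imaginary part of the difference of a pair is a *register*, and the three registers are called $y,w,q$. These six columns are zero, except that one equals $\mathrm i/(4D)$ when $h\ge1$. Thus initially $w=q=0$, while $y=0$ if $h=0$ and $y=r/(4D)$ if $h\ge1$.

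We choose $\eta$, and then $\eta'$, small enough for the following four properties.

1. Clients at the same location are closer to each other than to anyone else.
2. The strict comparisons of Lemma 2 hold between clients.
3. A client at a satellite ranks the clients at its site by decreasing height.
4. A client ranks clusters by their cyclic distance from its own.

For property 3, the squared distance between the positions is $\rho_j^2+\rho_j\eta(t-t')/5+3\eta^2(t-t')^2$. For small $\eta$, this has a negative derivative in the height $t'$ of the client at the site. Within a cluster, $2\|\boldsymbol\zeta_\nu\|^2(1-\cos)/\eta'^2$ converges to the squared distance between positions as $\eta'\to0$, uniformly and with first derivatives. So properties 1–3 pass to cosine similarity. Property 4 holds because it holds for the vectors $\boldsymbol\zeta_\nu$.

The heights are continuous, so ties have probability zero. **The graph does not depend on the scales $r$.**

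### A.4 The Collaboration Graph

A *leaf* is a client who is alone at a tip. The *head* of a site is its client of greatest height. A cluster is *regular* if all of the following hold.

- Every site holds between $b/2$ and $2b$ clients.
- On every tree edge, the bridge points hold at most $4b$ clients in total, and some two partners hold one client each.
- At every bottom site, the numbers of tip clients and of leaves are both within $b^{3/2}$ of $b^2$.
- If $h\ge1$, the fractions of bottom sites with exactly one relay and with at least two relays are within $b^{-1/4}$ of the corresponding Poisson$(\lambda)$ probabilities.
- The two adjacent clusters each hold more than $K$ clients.

Define the *gain* of a client as $A_v=\sum_{u\sim v}r_u/\sqrt{D_uD_v}$, and put $A_0=b/\sqrt{8K}$.

**Lemma 3.** *A given cluster is regular with probability $1-o(1)$. In a regular cluster the following hold, also after one client is added at an empty tip.*

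*(a) No edge leaves the cluster. A client at a site is adjacent only to clients at that site or its satellites.*

*(b) A leaf has exactly $K$ neighbors. They are all at its site, and they include the head.*

*(c) The head $v$ of a bottom site satisfies $b^2/2\le D_v\le2b^2$, $A_v\ge A_0$ and $A_v/\sqrt{KD_v}\in[1/(4K),4]$.*

*(d) Any two heads are at graph distance at most $6h$.*

*Proof.* First replace the counts in the cluster by independent Poisson variables. At any one site or tree edge, each of the first three conditions fails with probability at most $e^{-cb}$. This follows from Chernoff bounds, and from the bound $(1-e^{-2})^b$ for the partners. There are at most $2b^h\le 2e^{d^2}$ sites, so a union bound applies. The fourth condition follows from Chebyshev's inequality.

On outcomes with $j$ clients in the cluster, the density of the true law with respect to the Poisson law is

$$
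\Pr(\mathrm{Poi}(N-n)=N-j)\,/\,\Pr(\mathrm{Poi}(N)=N).
$$

By Stirling's formula this is bounded by an absolute constant, since $n\le N/2$. So the first four conditions hold with probability $1-o(1)$ under the true law. The fifth follows from a binomial tail bound.

Now let cluster $\nu$ be regular. The clients of clusters $\nu-1,\nu,\nu+1$ list only within their own clusters. Every other client prefers one of the clusters $\nu\pm1$ to $\nu$. A client at a site lists only clients at that site. By Lemma 2, a client at a satellite lists first its own location, then the partner, and then the highest clients at its site, which fill its list. This proves (a) and (b).

The head of a bottom site has at least $b^2/2$ adjacent leaves and at most $2b^2$ neighbors. Hence $b^2/(2\sqrt{KD_v})\le A_v\le4\sqrt{D_v}$, which gives (c).

Since $K\ge2$, two clients who are alone at partner locations list each other and their respective heads. So the heads at the ends of a tree edge are joined by a path of length three. This gives (d). ∎

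## B Appendix - Lower Bound Proofs

### B.1 Building Blocks

**Layers.** Let $\phi_v$ be a function of the current features of $v$, and let $F_{vu}$ be multiplication by $e^{-\mathrm i\phi_v}$. Use $W_1,W_2$ to route a source column $s$ and its negative to the two columns of a register. Since $\sigma(x)-\sigma(-x)=x$, layer (1) adds

$$
\operatorname{Im}\Big(\sum_{u\sim v}\frac{e^{\mathrm i(\phi_v-\phi_u)}s_u}{\sqrt{D_uD_v}}-s_v\Big)\tag{3}
$$

to that register. No other column changes. We call this a *phase step*.

The source is $s=r$ unless stated otherwise, and then (3) equals $\sum_{u\sim v}\sin(\phi_v-\phi_u)r_u/\sqrt{D_uD_v}$. The sources $\pm\mathrm ir$ use a rotation for $W_1$. The real source $y$ uses the matrix $W_1$ that moves the imaginary part to the real part and discards the rest.

Taking $\phi=0$, with half the difference of the register's own columns as the source, gives a *diffusion step*. It multiplies the register by the matrix $P$ with $P_{vv}=1/2$ and $P_{uv}=1/(2\sqrt{D_uD_v})$ for $u\sim v$. This matrix is nonnegative and fixes the vector $(\sqrt{D_v})_v$. Moreover,

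$$
(P^t)_{uv}\ge(2D)^{-t}\quad\text{whenever }\operatorname{dist}(u,v)\le t.\tag{4}
$$

The functions $g=\sigma(r-3)$ and $g'=\sigma(r-2)-2\sigma(r-3)$ indicate leaders and relays, respectively. Define

$$
\mathrm{lead}(x)=\sigma\big(x-12(1-g)\big)-\sigma\big(-x-12(1-g)\big),\qquad
\mathrm{rel}(x)=\sigma(x+g')-\sigma(x-g')-g'.
$$

At a leader, $\mathrm{lead}(x)=x$. At any other client, it vanishes for $|x|\le12$. At a relay, $\mathrm{rel}(x)=\mathrm{clip}_1(x)$, and elsewhere it vanishes. Unused layers have $W_2=0$.

Some angles contain biases $\alpha,\alpha_1,\alpha_2,\dots$. For now these are independent and uniform on $[0,2\pi)$. They are fixed in Appendix B.4.

**Attention.** The query of $v$ is $q_v/(4\sqrt K)$. Its key and its value both equal $\kappa_v=r_v\cos(2\pi\nu/(kp))/4$. All outputs $a_v$ therefore lie in $[-1,1]$. Put

$$
\psi(t)=\frac{\mathbb E\,\kappa e^{t\kappa}}{\mathbb E\,e^{t\kappa}},\qquad \Psi(q)=\psi\Big(\frac{q}{4\sqrt K}\Big).
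$$

Since $kp$ is even, $\kappa$ is symmetric and $\Psi$ is odd. The derivative $\psi'$ is the variance of $\kappa$ under the tilted law. It is at most $1$, and on $[-1,1]$ it is at least $e^{-2}\operatorname{Var}\kappa\ge e^{-2}/32$. Hence $\Psi$ is increasing and $1$-Lipschitz, and

$$
\Psi\big(1/(10K)\big)\ge\lambda.\tag{5}
$$

If $|q_v|\le4\sqrt K$, the logits of $v$ lie in $[-1,1]$ and clipping has no effect. Apply Chebyshev's inequality to the numerator and denominator of (2) on a grid of queries. With probability $1-o(1)$ over $S$, this gives

$$
a_v=\Psi(q_v)+o(1)\quad\text{uniformly over clients with }|q_v|\le4\sqrt K.\tag{6}
$$

The same holds after one client is added.

**The two estimates.** Define

$$
X_\nu=\frac1n\sum_{v\in S\text{ in cluster }\nu}a_v,\qquad Y_\nu=\mathbb E\,[a_Z\mid S,\ \text{biases},\ Z\text{ in cluster }\nu].
$$

Here $X_\nu$ is computed on $S$, and $Y_\nu$ on $S\cup\{Z\}$. We will show that

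$$
\Pr\big(\text{cluster }\nu\text{ has exactly one leader and }|X_\nu|\ge\lambda^2/4\big)\ge\mu/4,\qquad \mathbb E\,Y_\nu^2\le\mu^2.\tag{7}
$$

It suffices to verify three statements for every sample in which cluster $\nu$ is regular and (6) holds.

- **(P0)** If the cluster has no leader, then $q=0$ on it, also after a leaf is added.
- **(P1)** If it has exactly one leader, then $|X_\nu|\ge\lambda^2/4$ with probability at least $2/3$ over the biases.
- **(P2)** Suppose that it has exactly one leader. Add a client $z$ at a fixed position at an empty tip, away from the distinguished site if $h\ge1$. With its scale $r$ uniform on $[1,2]$, we have $\mathbb E_{\rm biases}(\mathbb E_r\Psi(q_z))^2\le\mu^2/4$.

Indeed, there is exactly one leader with probability at least $\mu/2$. So (P1) gives the first part of (7), because $\mu/3-o(1)\ge\mu/4$. There are at least two leaders with probability at most $\mu^2/2$. A new client of a regular cluster has a position as in (P2) with probability $1-o(1)$. So (P0), (P2) and Jensen's inequality give $\mathbb EY_\nu^2\le\mu^2/2+\mu^2/4+o(1)$.

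When the leader is unique, we call it $*$. It is the head of the distinguished site.

### B.2 Three Layers

**Lemma 4.** *If $h=0$, a network with three layers satisfies (P0)–(P2).*

*Proof.* Let $\Lambda$ be a large constant depending on $K$. Use these phase steps.

1. Update $y$ with $\phi=\pi g/2$.
2. Update $w$ with $\phi=\mathrm{lead}(y+\alpha_1)$.
3. Update $q$ with source $y$ and $\phi=\mathrm{lead}(\Lambda w+\alpha)$.

Without a leader all angles vanish, which gives (P0).

With one leader, every $v\ne*$ has $|y_v|,|w_v|\le4/\sqrt{D_*}=O(1/b)$, so its angles vanish. Hence $y_*=A_*$ and $w_*=A_*\sin(A_*+\alpha_1)$. Every leaf receives

$$
q=-\frac{A_*}{\sqrt{KD_*}}\sin\tau,\qquad \tau=\Lambda w_*+\alpha.
$$

By Lemma 3(c), $|q|\le4$. With probability $2/3$ we have $|\sin\tau|\ge1/2$, and then $|q|\ge1/(8K)$. There are $(1+o(1))n$ leaves and $o(n)$ other clients. So (5) and (6) give (P1).

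For (P2), write $A_*=A+\epsilon(r-1)$, where $\epsilon=(KD_*)^{-1/2}=O(1/b)$. Put $\gamma=A\epsilon\in[1/(4K),4]$. Taylor's formula gives

$$
w_*=A\sin(A+\alpha_1)+\gamma(r-1)\cos(A+\alpha_1)+O(1/b).
$$

Up to $o(1)$, the value $\Psi(q_z)$ is therefore $-\Psi(\gamma\sin(\cdot))$ evaluated at an affine function of $r$ with slope $\Lambda\gamma\cos(A+\alpha_1)$. This function is $2\pi$-periodic, has mean zero, and is bounded by $1$. Thus

$$
|\mathbb E_r\Psi(q_z)|\le\min\Big\{1,\frac{2\pi}{\Lambda\gamma|\cos(A+\alpha_1)|}\Big\}+o(1).
$$

The mean square over $\alpha_1$ is $O(K/\Lambda)+o(1)$. This is at most $\mu^2/4$ for large $\Lambda$ and $d$. ∎

### B.3 Deep Networks

Let $h\ge1$, $T_1=6h+1$ and $T_2=C_1T_1$. Both $\log A_0$ and $\log D$ are of order $d$, so we can fix the constant $C_1$ such that

$$
A_0^{T_2/8}\ge(2D)^{T_1+1}.\tag{8}
$$

The network has six stages.

1. **Collect.** Apply $T_1$ diffusion steps to $y$.
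2. **Scramble.** For $t=1,\dots,T_2+1$, update $y$ with $\phi=\mathrm{lead}(y+\alpha_t)$.
3. **Emit.** Update $w$ with source $\mathrm ir$ and $\phi=\mathrm{lead}(y+\alpha)$. Then update $w$ with source $-\mathrm ir$ and $\phi=\mathrm{lead}(y+\alpha+\pi)$.
4. **Spread.** Apply $T_1$ diffusion steps to $w$.
5. **Amplify.** Update $w$ with $\phi=\mathrm{rel}(w)$, $T_2$ times.
6. **Deliver.** Update $q$ with $\phi=\mathrm{rel}(w)$. Then apply one diffusion step to $q$.

This takes $2T_1+2T_2+5\le T_0h\le T$ layers, where $T_0=14(1+C_1)+5$.

**Lemma 5.** *This network satisfies (P0) and (P1).*

*Proof.* After stage 1, we have $0\le y_v\le\sqrt{D_v}/D\le1$. Without a leader all angles vanish, and the two steps of stage 3 cancel. This gives (P0).

Suppose that there is one leader. In stage 2, each step changes $y_v$ by at most $4/\sqrt{D_*}=O(1/b)$ for $v\ne*$, as long as only the leader has a nonzero angle. There are at most $d$ steps. By induction, $|y_v|\le2$ and $\phi_v=0$ for $v\ne*$ throughout stages 2 and 3. The leader follows

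$$
y_*\leftarrow y_*+A_*\sin(y_*+\alpha_t).\tag{9}
$$

Let $\tau=y_*+\alpha$ at the end of stage 2. By (3), stage 3 produces

$$
w_v=2\cos\tau\sum_{u\sim v:\ *\in\{u,v\}}\frac{r_u}{\sqrt{D_uD_v}}.\tag{10}
$$

This is $\cos\tau$ times a nonnegative vector whose entry at $*$ is $2A_*$.

With probability $2/3$ we have $|\cos\tau|\ge1/2$. Stages 4–6 are odd functions of $w$, so we may assume $\cos\tau\ge1/2$. By (4) and Lemma 3(d), every head has $w\ge(2D)^{-T_1}$ after stage 4.

Consider a bottom site with exactly one relay $v$. This relay is the head, and by Lemma 3(a) no neighbor of it is a relay. So stage 5 applies $w_v\leftarrow w_v+A_v\sin(\mathrm{clip}_1w_v)$. This increases $w_v$, by a factor of at least $1+A_0/2$ while $w_v<1$. By (8), the stage ends with $w_v\ge1$.

The phase step of stage 6 sets $q_v=A_v\sin1$. It sets $|q_u|=O(1/b)$ at the other clients of the site and at its leaves. After the diffusion step, each of these leaves has

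$$
q\ge\frac{A_v\sin 1}{2\sqrt{KD_v}}-o(1)\ge\frac1{10K}.
$$

Leaves of a site without a relay have $q=0$. The phase step always gives $|q_u|\le4\sqrt{D_u}$, and $P$ preserves this bound. So (6) applies to every leaf.

Each bottom site has $(1+o(1))b^2$ leaves, and only $o(n)$ clients are not leaves. We bound the outputs at sites with several relays below by $-1$. Regularity and (5) then give

$$
X_\nu\ge\lambda\cdot\lambda e^{-\lambda}-\lambda^2/2-o(1)\ge\lambda^2/4.\qquad∎
$$

**Lemma 6.** *This network satisfies (P2).*

*Proof.* Run the network with two independent scales $r,r'$ for $z$ and the same biases. The graph is the same in both runs. So is $A_*$, because $z$ is not adjacent to the leader. Let $\delta_t$ be the difference between the two values of $y_*$ after $t$ steps of stage 2, and put $V_t=|\sin(\delta_t/2)|^{-1/4}$.

We have $\delta_0=(P^{T_1})_{*z}(r-r')/(4D)$, and $\operatorname{dist}(*,z)\le T_1$. By (4), $\mathbb EV_0\le C(2D)^{(T_1+1)/4}$. By (9),

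$$
\delta_t=\delta_{t-1}+2A_*\sin(\delta_{t-1}/2)\cos\alpha'_t,\tag{11}
$$

where $\alpha'_t$ is uniform modulo $2\pi$ given the past.

The density of $\cos\alpha'_t$ belongs to $L^{3/2}[-1,1]$. For all real $x_0$ and $x_1\neq0$, Hölder's inequality therefore gives

$$
\mathbb E|\sin(x_0+x_1\cos\alpha'_t)|^{-1/4}\le C\Big(\int_{-1}^1|\sin(x_0+x_1x)|^{-3/4}dx\Big)^{1/3}\le C(1+|x_1|^{-1/4}).
$$

Consequently, for large $d$,

$$
\mathbb EV_t\le C+CA_0^{-1/4}\,\mathbb EV_{t-1}\le C+A_0^{-1/8}\,\mathbb EV_{t-1}.
$$

By (8), $\mathbb EV_{T_2}\le C$.

The Bessel function $J_0(x)=\mathbb Ee^{\mathrm ix\cos\alpha}$ satisfies $|J_0(x)|\le\min\{1,|x|^{-1/2}\}\le|x|^{-1/4}$. Apply this to the last step of (11). For every integer $m\ne0$, we obtain

$$
\big|\mathbb E[e^{\mathrm im\delta_{T_2+1}}\mid r,r',\alpha_1,\dots,\alpha_{T_2}]\big|\le A_0^{-1/4}V_{T_2}.\tag{12}
$$

By (10), $\Psi(q_z)=G_r(\tau)$ for a $2\pi$-periodic function $G_r$ that does not depend on the biases. It satisfies $|G_r|\le1$ and $G_r(\tau+\pi)=-G_r(\tau)$, so its mean is zero. Averaging the product of the two outputs over $\alpha$ gives

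$$
\sum_{m\ne0}\widehat{G_r}(m)\,\overline{\widehat{G_{r'}}(m)}\,e^{\mathrm im\delta_{T_2+1}}.
$$

By Cauchy–Schwarz and Parseval, the absolute values of these coefficients sum to at most $1$. The scales $r,r'$ are independent, so (12) yields

$$
\mathbb E_{\rm biases}\big(\mathbb E_r\Psi(q_z)\big)^2\le A_0^{-1/4}\,\mathbb EV_{T_2}=o(1).\qquad∎
$$

### B.4 Proof of Theorem 1

Lemmas 4–6 establish (7) for every $3\le T\le d$.

Split the clusters into $p$ groups $I_1,\dots,I_p$ of size $k$. Give each cluster an independent uniform sign $\beta_\nu$. The hypernetwork outputs $H(a)=a\theta\in\mathbb R^p$. A client of cluster $\nu\in I_l$ has the loss $(1-\beta_\nu\omega_l)/2$, truncated to $[0,1]$. On the range of the network, this is half the hinge loss of a linear classifier on nodes whose feature is the $l$-th basis vector and whose label is $\beta_\nu$. The instance is admissible with $L=1$ once $R$ exceeds a constant depending on $K$.

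Both losses are affine in $\theta$. Minimizing each gives

$$
\min_\theta\mathcal L-\min_\theta\hat{\mathcal L}=\frac1{2kp}\sum_{l=1}^p\Big(\Big|\sum_{\nu\in I_l}\beta_\nu X_\nu\Big|-\Big|\sum_{\nu\in I_l}\beta_\nu Y_\nu\Big|\Big).\tag{13}
$$

The signs are independent of all $X_\nu$ and $Y_\nu$. By (7), the second absolute value has expectation at most $\mu\sqrt k$.

Let $M$ count the clusters of $I_l$ for which the event in (7) holds. Then $\mathbb EM\ge k\mu/4$. Also, $M$ is at most the number of leaders in the group, which is binomial with mean $k\mu\ge1$. Hence $\mathbb EM^2\le2(k\mu)^2$, and Hölder's inequality gives

$$
\mathbb E\sqrt M\ge\frac{(\mathbb EM)^{3/2}}{(\mathbb EM^2)^{1/2}}\ge\frac{\sqrt{k\mu}}{8\sqrt2}.
$$

Khintchine's inequality [19] states that $\mathbb E|\sum\beta_\nu x_\nu|\ge\|x\|_2/\sqrt2$. So the first absolute value in (13) has expectation at least

$$
\frac{\lambda^2}{4\sqrt2}\,\mathbb E\sqrt M\ge\frac{\lambda^2\sqrt{k\mu}}{64}=2\mu\sqrt k.
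$$

The expectation of (13) is therefore at least $\mu/(2\sqrt k)=(\mu/2)\sqrt{np/N}$. Some fixed choice of the signs and biases attains at least this value. ∎

## C Appendix - Upper Bound Proofs

We delete a client $j$ from a federation and mark the resulting quantities with primes. A client who listed $j$ now lists its next neighbor, and no other list changes. From (2),

$$
\mathbf a_v-\mathbf a'_v=\frac{\sum_u e_{vu}(\mathbf x_uA^V-\mathbf a'_v)-\sum_{u\ne j}e'_{vu}(\mathbf x'_uA^V-\mathbf a'_v)}{\sum_ue_{vu}},\tag{14}
$$

because the second sum in the numerator is zero. All the weights lie in $[e^{-R},e^R]$.

### C.1 General Orthogonal Sheaves

**Lemma 7.** *There is $B\le2^{CdT}$ such that, for every $\theta$ and almost every $z,S$ with $|S|>K$,*

$$
\sum_{j\in S}|f_\theta(z,S)-f_\theta(z,S\setminus j)|\le B.\tag{15}
$$

*Proof.* The graphs before and after a deletion are subgraphs of the $(K+1)$-nearest-neighbor graph of $S\cup\{z\}$. We measure distances in this graph. Every changed edge has an endpoint within distance $1$ of $j$. So the final feature of $v$ is unchanged unless $\operatorname{dist}(v,j)\le T+1$. A ball of this radius has at most $D^{T+2}$ vertices.

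The clients $j$ within this distance of $z$ contribute at most $D^{T+2}$ to (15). For any other $j$, the query of $z$ is unchanged, and all but $D^{T+2}$ indices $u$ cancel in (14). By Lemma 1,

$$
\|\mathbf a_z-\mathbf a'_z\|\le C^TD^{T+3}/|S|.
$$

Sum over $j$ and use (A2). ∎

The next lemma is a technical step. It combines the hold-out comparison of [7] with dyadic telescoping in the spirit of [4]. For any function $f(z,S)$, write $\bar f(z,S)=f(z,S)-\mathbb E_Zf(Z,S)$ and

$$
\Gamma(f)=\frac1N\sum_{i=1}^N\bar f(Z_i,S\setminus Z_i).
$$

**Lemma 8.** *Suppose that $|f|\le\epsilon\le1\le B$, and that $f$ satisfies (15) on sets of size at least $N/2$. Then $\|\Gamma(f)\|_{\psi_2}\le C\sqrt{\epsilon B/N}$.*

*Proof.* Let $\Gamma_m(f)$ be the average of $m^{-1}\sum_{z\in I}\bar f(z,S\setminus I)$ over all $m$-element subsets $I\subset S$. Then $\Gamma_1=\Gamma$. Given $S\setminus I$, the summands are independent and centered. Hoeffding's inequality and the triangle inequality give

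$$
\|\Gamma_m(f)\|_{\psi_2}\le C\|f\|_\infty/\sqrt m.
$$

For $m\le N/4$, symmetry gives $\Gamma_m(f)-\Gamma_{2m}(f)=\Gamma_m(f_m)$. Here, for $|S'|=N-m$, the value $f_m(z,S')$ is $f(z,S')$ minus the average of $f(z,S'\setminus I')$ over $m$-element subsets $I'\subset S'$. Delete the elements of $I'$ one at a time in random order. By (15), $|f_m|\le2mB/N$. Hence

$$
\|\Gamma_m(f)-\Gamma_{2m}(f)\|_{\psi_2}\le C\sqrt m\,B/N.
$$

Let $m_0$ be the largest power of two not exceeding $\max\{1,\epsilon N/(2B)\}$. The sum of these bounds over powers of two $m<m_0$ is at most $C\sqrt{\epsilon B/N}$. The same holds for $\|\Gamma_{m_0}(f)\|_{\psi_2}\le C\epsilon/\sqrt{m_0}$. ∎

*Proof of Theorem 2.* We may assume $N\ge B\ge2K+2$, since otherwise the claim is trivial. By (15), $\hat{\mathcal L}(\theta)-\mathcal L(\theta)$ is within $B/N$ of $\Gamma(f_\theta)$.

Apply Lemma 8 to $f_\theta-f_{\theta'}$, with $2B$ in place of $B$. The increments of $\Gamma(f_\theta)$ have sub-Gaussian norm at most $C\sqrt{B/N}$ times the metric $\min\{1,L\|\theta-\theta'\|_\infty\}^{1/2}$. In this metric the cube has diameter at most $1$, and it is covered by $(2L/\epsilon^2)^p$ balls of radius $\epsilon$. Dudley's inequality [20], together with Lemma 8 at $\theta=0$, gives

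$$
\mathbb E\sup_\theta|\Gamma(f_\theta)|\le C\sqrt{\frac BN}\int_0^1\sqrt{p\log(2L/\epsilon^2)}\,d\epsilon\le C\sqrt{\frac{Bp\log(2L)}N}.\qquad∎
$$

### C.2 Identity Restriction Maps

*Proof of Theorem 3.* We use the leave-one-out inequality of [7], in the form for bounded losses given in [3, Lemma 9]. If $f\in[0,1]$ is symmetric in $S$, then

$$
\mathbb E(\mathcal L-\hat{\mathcal L})^2\le C\Big(\frac1N+\mathbb E|f(Z,S)-f(Z,S\setminus Z_1)|\Big).\tag{16}
$$

Take $N+1$ clients and delete $j$. Let $m_v$ count the edges at $v$ that belong to exactly one of the two graphs. The deletion removes $D_j$ edges and adds at most $D_j$, so $\sum_vm_v\le4D_j$. The sums over $v$ below exclude $j$.

Put $\tilde{\mathbf x}_v=\mathbf x_v/\sqrt{D_v}$. By Lemma 1, $\|\tilde{\mathbf x}_v\|\le C^T$ in both graphs. Since $\sigma$ is positively homogeneous, (1) becomes

$$
\tilde{\mathbf x}_v\leftarrow\tilde{\mathbf x}_v-\sigma\Big(W_1\Big(\tilde{\mathbf x}_v-\frac1{D_v}\sum_{u\sim v}\tilde{\mathbf x}_u\Big)W_2\Big).
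$$

Let $\mathcal E_t=\sum_vD_v\|\tilde{\mathbf x}_v-\tilde{\mathbf x}'_v\|$ after $t$ layers. Since $D_v|D_v^{-1/2}-D_v'^{-1/2}|\le m_v$, we have $\mathcal E_0\le CD_j$.

The difference between the two neighborhood means at $v$, multiplied by $D_v$, has norm at most $\sum_u\|\tilde{\mathbf x}_u-\tilde{\mathbf x}'_u\|+C^Tm_v$. Here $u$ runs over the neighbors of $v$ common to both graphs. Summing over $v$ gives

$$
\mathcal E_t\le(1+2R^2)\mathcal E_{t-1}+C^TD_j,\qquad\text{so}\qquad\mathcal E_T\le C^TD_j.
$$

Put $\bar D_v=\max\{D_v,D'_v\}$, and let $\epsilon_v=\|\mathbf x_v-\mathbf x'_v\|$ after the last layer. Then $\bar D_v\le D_v+m_v$ and $\sqrt{\bar D_v}\,|\sqrt{D_v}-\sqrt{D'_v}|\le m_v$. Each graph has at most $K(N+1)$ edges. It follows that

$$
\sum_v\sqrt{\bar D_v}\,\epsilon_v\le C^TD_j,\qquad\sum_v\bar D_v\le CN.\tag{17}
$$

Lemma 1, (17) and the bounds on the attention weights give $\|\mathbf a'_v\|\le C^T$. In the numerator of (14), the index $j$ therefore contributes at most $C^T\sqrt{D_j}$. For $u\ne j$, the logit changes by at most $C^T(\sqrt{\bar D_u}\,\epsilon_v+\sqrt{\bar D_v}\,\epsilon_u)$. So the index $u$ contributes at most $C^T(\bar D_u\epsilon_v+\sqrt{\bar D_u\bar D_v}\,\epsilon_u)$. By (17),

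$$
\|\mathbf a_v-\mathbf a'_v\|\le C^T\Big(\epsilon_v+\frac{\sqrt{\bar D_v}\,D_j}{N}\Big),\qquad\text{and hence}\qquad\sum_v\|\mathbf a_v-\mathbf a'_v\|\le C^TD_j.
$$

The clients are exchangeable, so $\mathbb ED_j\le2K$. By exchangeability and (A2), the last expectation in (16) is at most $C^T/N$. ∎
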